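# Instance-Optimal Sparse Recovery with Decision Stumps in Monotone Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision stumps recover the $s$ active features among $p$ in a linear model with the optimal number of samples, $O(s\log p)$. When features interact, one expects to do better by examining several at once. We show that for monotone models this is not so, within the low-degree model of efficient computation. Take any bounded monotone regression function, with interactions of any order, that satisfies a regularity condition which is automatic for binary features. No estimator of degree $O(\log p)$ locates even one active feature from less than a constant fraction of the samples that the median stump needs. This holds for each function separately, even if the estimator knows the function, and whenever $p\ge s^{1+\eta}$. A conditional version shows that the greedy step stays optimal after any set of features has been found, which determines the cost of exact recovery. For transitive monotone Boolean functions, the ratio of the computational to the statistical sample complexity is the reciprocal of the sum of squared influences. The rate $s\log p$ therefore fails exactly when the function is noise sensitive.

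## 1 Introduction

Tree methods select variables greedily. Each candidate feature is scored by the variance that one split on it removes. This is fast, but it cannot detect signal that appears only when several new features are examined together.

Banihashem, Hajiaghayi, and Springer (2023) showed that greediness costs nothing in linear regression. When the active coefficients are of order $1/\sqrt s$, ranking the features by single splits (DStump) recovers them from $O(s\log p)$ samples, which is the information-theoretic limit. They extended the upper bound to monotone additive models and proposed trees of arbitrary height as a direction for future work.

Trees are mainly used when the model is not additive, and there the information-theoretic comparison breaks down. For some monotone models, exhaustive search needs $s\log p$ samples while stumps need nearly $s^2\log p$. The question is whether this loss is a defect of greedy splitting or a cost that every efficient method pays.

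We show that it is the second, in the low-degree framework. The lower bound holds for every monotone function in a broad class, rather than for a worst case. It covers all low-degree estimators, which are a standard proxy for polynomial time. It is not a proof of hardness for all polynomial-time algorithms.

Section 2 summarizes the results and Section 3 reviews earlier work. Section 4 defines the algorithms, Section 5 states the theorems, and Section 6 proves the lower bound. The remaining proofs are in the appendix.

## 2 Our Results

We observe $\mathbf X\in[0,1]^{n\times p}$ with i.i.d. uniform entries, and
$$Y_i=F(\mathbf X_{i,\pi(1)},\dots,\mathbf X_{i,\pi(s)})+W_i,\qquad W_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).$$
The injection $\pi:[s]\to[p]$ is unknown, and its image $S$ is the active set. The Borel function $F:[0,1]^s\to[-1,1]$ is *monotone*: in each variable it is either everywhere nondecreasing or everywhere nonincreasing. Other independent designs reduce to this one by a quantile transformation.

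Let $\chi(x)=1$ for $x>1/2$ and $\chi(x)=-1$ otherwise. For $X$ uniform on $[0,1]^s$, $B\subsetneq[s]$ and $k\notin B$, define
$$I_k(x_B)=\mathbb E[F(X)\chi(X_k)\mid X_B=x_B],\qquad \Delta(B)=\max_{k\notin B}\mathbb E\,I_k(X_B)^2 .$$
Thus $\Delta(B)$ is the largest variance reduction available from a median split once the features in $B$ are known. For $B=\emptyset$, the number $I_k$ is half of the gap $g_k$ of Banihashem et al.

**Definition 2.1.** Let $0<\alpha\le 1/2$. We call $F$ *$\alpha$-regular* if every function $H$ of $d\ge1$ variables, obtained from $F$ by fixing some variables and averaging out others, satisfies
$$\sup H-\inf H\le\alpha^{-d}\,\mathbb E|H-\mathbb EH| .$$

Two large families of monotone functions are regular.

- Suppose $F$ is constant in each variable on $[0,\alpha)$ and on $(1-\alpha,1]$. Then $H$ takes its extreme values on two disjoint corners of volume $\alpha^d$, so $F$ is $\alpha$-regular. This covers all monotone functions of winsorized features, and all monotone tree ensembles with thresholds in $[\alpha,1-\alpha]$. It also covers all *binary* $F$, meaning functions of $\chi(x_1),\dots,\chi(x_s)$.
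- Suppose $F$ is a polynomial of degree at most $t$ in each variable. For $h=H-\mathbb EH$, the Legendre expansion gives $\|h\|_\infty\le(t+1)^d\|h\|_2$, and hence $\|h\|_\infty\le(t+1)^{2d}\|h\|_1$. So we may take $\alpha=1/(2(t+1)^2)$.

Our results are as follows.

- **Stumps are optimal for each model.** The low-degree sample complexity of locating an active feature is $\Theta(\log(p/s)/\Delta(\emptyset))$. When $p\ge s^{1+\eta}$, the median stump attains it without knowing $F$. If the $|I_k|$ are comparable, the stump recovers all of $S$ at this sample size.
- **Every later greedy step is optimal too.** Suppose $F$ is binary or $p\ge s^3$. After any set $B$ is revealed, locating one more feature costs $\Theta(\log(p/s)/\Delta(B))$. Exact recovery is therefore governed by the bottleneck $\Delta^*=\min_{B\subsetneq[s]}\Delta(B)$.
- **The statistical-computational gap is noise sensitivity.** For transitive monotone Boolean functions, the statistical complexity is $\Theta(s\log p)$ and the low-degree complexity is $\Theta(s\log p/\sum_kI_k^2)$.

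The upper bounds are routine. The contribution is the matching lower bound.

## 3 Related Work

**Stumps and greedy trees.** Kazemitabar et al. (2017) introduced DStump and proved an $O(s^2\log p)$ bound. Klusowski and Tian (2021) and Banihashem et al. (2023) improved it. Gamarnik and Gaudio (2019) gave recovery guarantees for non-additive monotone models. It is folklore that first-order correlations reveal the relevant variables of a monotone Boolean function (see Mossel, O'Donnell, and Servedio 2004). Blanc, Lange, and Tan (2020) use this fact to analyze top-down trees. These works do not show that stumps use the fewest samples among efficient methods.

Tan, Klusowski, and Balasubramanian (2024) and Joshi, Misiakiewicz, and Srebro (2024) determine how the cost of learning a fixed sparse function grows with $p$, for greedy trees and for statistical queries respectively. Monotone functions are easy in that sense. Our question is how the cost depends on the function as $s$ grows.

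**Computational lower bounds.** Wein (2025) surveys the low-degree framework and its limitations. We use coordinate degree (Hopkins 2018; Kunisky 2024), which permits arbitrary transformations of each entry.

Low-degree bounds for detection are known for particular monotone models, including sparse linear regression (Bandeira et al. 2022) and group testing (Coja-Oghlan et al. 2022). A single hidden conjunction is a close relative of the planted biclique problem of Feldman et al. (2017). The nearest result in spirit is by Yu, Zadik, and Zhang (2024). They show that star counts are optimal among constant-degree tests for every planted subgraph. Our theorem concerns estimation in regression, reaches logarithmic degree, and is tight up to a constant.

**Borrowed tools.** Lemma 6.1 adapts the Jensen and cumulant argument of Schramm and Wein (2022). Bounding higher-order Fourier weight by influences goes back to Talagrand (1996) and Benjamini, Kalai, and Schramm (1999). Lemmas A.1 and A.2 are simple forms of the global hypercontractive and level inequalities of Keevash et al. (2024) and Keller, Lifshitz, and Marcus (2023). We prove the forms we need, following their ideas.

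## 4 Algorithm Description

### 4.1 Notation and Problem Setup

For a function $h$ on a cube, $\mathbb E_k$ averages out coordinate $k$. Put $L_k=\mathrm{Id}-\mathbb E_k$ and $L_A=\prod_{k\in A}L_k$. The orthogonal Efron–Stein decomposition is $h=\sum_Th_T$, where $h_T=\mathbb E[L_Th\mid X_T]$. We have $L_Ah=\sum_{T\supseteq A}h_T$. The noise operator is $N_\tau h=\sum_T\tau^{|T|}h_T$. Conditional expectations on a cube are defined at every point by integration. The letters $C,c$ denote positive constants.

We use three standard properties of the joint cumulant $\kappa$.

- **(P1)** It is multilinear, and $\kappa(V_0,\dots,V_r)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{Q\in\mathcal P}\mathbb E\prod_{i\in Q}V_i$. The sum is over partitions of $\{0,\dots,r\}$.
- **(P2)** It vanishes if its arguments split into two nonempty independent groups.
- **(P3)** $\mathbb E[V_0\prod_{i\in Q}V_i]=\sum_{Q'\subseteq Q}\kappa(V_0,(V_i)_{i\in Q'})\,\mathbb E\prod_{i\in Q\setminus Q'}V_i$.

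**The competing estimators.** Put $m=\lfloor p/s\rfloor$ and fix disjoint *blocks* $J_1,\dots,J_s\subseteq[p]$ of size $m$. Draw $\pi(k)$ uniformly from $J_k$, independently over $k$. A lower bound under this prior is also a lower bound for the worst $\pi$. The quantities to be estimated are $\xi_j=\mathbf 1[j\in S]$.

Given $B\subsetneq[s]$, the blocks $J_k$ with $k\notin B$ are *hidden*. The *side information* $\Omega$ consists of $Y$, the locations $\pi(k)$ for $k\in B$, and all columns outside the hidden blocks.

**Definition 4.1.** An estimator has *degree at most $D$* if it is a finite sum of square-integrable terms, each a function of $\Omega$ and of at most $D$ entries of $\mathbf X$.

Such an estimator may depend in any way on $F$, on the blocks and on $\Omega$.

### 4.2 Greedy Algorithms

**Median stump.** Let $n$ be even. Put $\sigma_{ij}=1$ if $\mathbf X_{ij}$ lies in the upper half of column $j$, and $\sigma_{ij}=-1$ otherwise. The median split of DStump reduces impurity by $(n^{-1}\sum_i\sigma_{ij}Y_i)^2$, and the features are ranked by this number.

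**Weighted stump.** Suppose $F$ and the blocks are known, and the features in $B$ have been found. Write $X_{i,B}$ for their values in sample $i$. Take $k$ attaining $\Delta(B)$, and score each $j\in J_k$ by
$$\widehat\xi_j=\frac1{n\Delta(B)}\sum_{i=1}^nI_k(X_{i,B})\,\chi(\mathbf X_{ij})\,Y_i .\tag{1}$$

**Greedy tree.** The next algorithm uses neither $F$ nor the blocks. It grows a tree of height $s$, splitting all nodes of a level on the same feature.

> **Algorithm 1.** Input: $\mathbf X,Y,s$. Set $\widehat S=\emptyset$ and repeat the following $s$ times.
>
> 1. Group the samples into cells by the signs $(\chi(\mathbf X_{ij}))_{j\in\widehat S}$.
> 2. For $j\notin\widehat S$, compute $\mathrm{gain}_j=\sum_{\text{cells }c}|c|^{-1}\big(\sum_{i\in c}\chi(\mathbf X_{ij})Y_i\big)^2$.
> 3. Add a feature of largest gain to $\widehat S$.

## 5 Main Results

### 5.1 The Cost of One More Feature

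**Theorem 5.1.** *For each $\alpha$ there are constants $C$ and $m_0$ with the following property. Let $F$ be monotone and $\alpha$-regular, let $B\subsetneq[s]$, and let $m\ge m_0$.*

*(a) If $n\Delta(B)\ge C\log m$, then for some hidden block $J_k$ there are estimators $f_j$ of degree at most $3\log m$ with*
$$\sum_{j\in J_k}\mathbb E(f_j-\xi_j)^2\le 1/m .$$
*Each $f_j$ is a polynomial in the stump score (1).*

*(b) Suppose that $B=\emptyset$, or $F$ is binary, or $p\ge s^3$. Let $K\ge1$, and assume $K\log m\le m^{1/10}$ and $\log n\le m^{1/5}$. If*
$$n\Delta(B)\le e^{-CK}\log m,$$
*then for every hidden block $J_k$ and all estimators $f_j$ of degree at most $K\log m$,*
$$\sum_{j\in J_k}\mathbb E(f_j-\xi_j)^2\ge1-m^{-1/2}.$$

The estimator $f_j=0$ has error exactly $1$ on each block. So in (b), low-degree estimators do essentially no better than ignoring the data. The constants do not depend on $F$ or $s$.

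For $B=\emptyset$, the upper bound needs no knowledge of the model.

**Theorem 5.2.** *With probability at least $1-1/p$, the median stump ranks every active feature with $nI_k^2\ge C\log p$ above all inactive features. Here $C$ is universal.*

If $p\ge s^{1+\eta}$, then $\log m\asymp\log p$. The top-ranked feature is then active at a constant multiple of the sample size in Theorem 5.1(b). If moreover $\min_k|I_k|\gtrsim\max_k|I_k|$, the stump recovers $S$ exactly at that size.

### 5.2 Trees of Arbitrary Height

With unequal influences, the features already found can make others easier to detect. For example, take $s=w+1$ and
$$F(x)=\frac1{2w}\sum_{k\le w}\chi(x_k)+\frac12\mathbf 1[x_1,\dots,x_{w+1}>1/2].$$
Then $I_{w+1}^2\asymp4^{-w}$, while $\Delta^*\asymp2^{-w}$. The next theorem shows that $\Delta^*$ is the right quantity in general.

**Theorem 5.3.** *Let $F$ be monotone and $\alpha$-regular.*

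*(a) If $n\Delta^*\ge C\log p$, then $s$ rounds of the weighted stump recover $S$ with probability at least $1-1/p$.*

*(b) If $F$ is binary and $n\Delta^*\ge C(\log p+2^s)$, then Algorithm 1 recovers $S$ with probability at least $1-1/p$.*

*(c) Suppose $F$ is binary or $p\ge s^3$, and let $m,n,K$ satisfy the size conditions of Theorem 5.1(b). If $n\Delta^*\le e^{-CK}\log m$, then for some $B\subsetneq[s]$, all estimators of degree at most $K\log m$ have error at least $1-m^{-1/2}$ on every block outside $B$. This holds even when $B$ is revealed.*

Part (c) is Theorem 5.1(b) applied to a set attaining $\Delta^*$. Part (a) matches it for every $F$ when $p\ge s^{1+\eta}$. Part (b) matches it without knowledge of $F$ when $2^s\lesssim\log p$.

### 5.3 When Is the Rate $s\log p$ Attainable?

Call $F$ *transitive* if it is invariant under a group of permutations that acts transitively on its variables. Put $\mathcal W(F)=\sum_kI_k^2$.

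**Corollary 5.4.** *Fix $\eta,K>0$. Let $F$ be monotone, binary, transitive and $\{\pm1\}$-valued, with $\operatorname{Var}F\ge1/2$. Let $p\ge s^{1+\eta}$ and $p\to\infty$.*

*(a) With $F$ known and unlimited computation, $\Theta(s\log p)$ samples are necessary and sufficient to output, with probability $2/3$, a set of size $s$ containing $99\%$ of $S$.*

*(b) The median stump recovers $S$ exactly from $O(s\log p/\mathcal W(F))$ samples.*

*(c) If $n\le c(\eta,K)\,s\log p/\mathcal W(F)$, all estimators of degree at most $K\log p$ satisfy $\sum_j\mathbb E(f_j-\xi_j)^2\ge(1-o(1))s$.*

A sequence of Boolean functions is *noise sensitive* if resampling each input with any fixed positive probability asymptotically decorrelates the output. Benjamini, Kalai, and Schramm (1999) proved that a monotone sequence is noise sensitive if and only if $\mathcal W(F)\to0$. Hence the gap between (a) and (c) is unbounded exactly along noise-sensitive sequences.

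Standard influence computations (O'Donnell 2014) give the following orders.

| Function | $I_k$ | Unlimited computation | Stumps and the low-degree limit |
|---|---|---|---|
| Majority | $s^{-1/2}$ | $s\log p$ | $s\log p$ |
| Recursive majority of three | $s^{-\log_32}$ | $s\log p$ | $s^{\log_34}\log p$ |
| Tribes | $(\log s)/s$ | $s\log p$ | $s^2\log p/\log^2s$ |

### 5.4 The Role of the Assumptions

Dropping either assumption on $F$ allows a polynomial-time search to beat the median stump, and the constant must depend on the running time.

- *Monotonicity.* For $F=\chi(x_1)\chi(x_2)$ we have $\Delta(\emptyset)=0$. Testing all pairs finds $S$ from $O(\log p)$ samples.
- *Regularity.* For $F=\mathbf 1[x_1,x_2>1-a]$ with $a\to0$ we have $\Delta(\emptyset)=a^4$. Averaging $Y$ over this corner for each pair needs only $O(a^{-2}\log p)$ samples.
- *Running time.* For $F=\mathbf 1[x_1,\dots,x_s>1/2]$ we have $\Delta(\emptyset)=4^{-s}$. Given that $d$ specified features exceed $1/2$, the mean of $Y$ is $2^{d-s}$ if all are active, and at most half of that otherwise. Searching over $d$-tuples thus needs $O(d\,2^{-d}\log p/\Delta(\emptyset))$ samples.

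## 6 Proofs

This section proves Theorem 5.1(b). Put
$$U=[s]\setminus B,\qquad D=K\log m,\qquad \delta=e^{-CK}(\log m)/n\ \ge\Delta(B).$$
The constant $C$ is chosen at the end, and $m_0$ is then taken large enough.

Consider one sample, with revealed active values $x_B$ and output $y$. Its hidden active values $z\in[0,1]^U$ have conditional density
$$\ell(z)=\frac{\varphi(y-F(x_B,z))}{\int\varphi(y-F(x_B,z'))\,dz'},$$
where $\varphi$ is the standard normal density. Put $\Lambda=e^{2|y|+1}$. Since $|F|\le1$,
$$\Lambda^{-1}\le\ell\le\Lambda,\qquad|\ell(z)-\ell(z')|\le\Lambda^2|F(x_B,z)-F(x_B,z')|.\tag{2}$$
Also, $\mathbb E[\Lambda^6\mid x_B]$ is at most a universal constant. For nonempty $T\subseteq U$, define
$$a_T=\mathbb E\big[\Lambda^2\|\ell_T\|_2^2\big],$$
where the expectation is over $(x_B,y)$.

An *edge* is a nonempty set $E$ of columns from hidden blocks, with at most one column per block. Write $T(E)\subseteq U$ for its set of blocks, and put $\xi_E=\prod_{j\in E}\xi_j$. Fix a column $j_0$ in a hidden block.

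The first lemma bounds the correlation of any estimator with $\xi_{j_0}$.

**Lemma 6.1.** *Every $f$ of degree at most $D$ satisfies $(\mathbb E[f\xi_{j_0}])^2\le\Gamma\,\mathbb Ef^2$, where*
$$\Gamma=\sum_{r\ge0}\frac{n^r}{r!}\sum_{\substack{E_1,\dots,E_r\\ \sum_i|E_i|\le D}}\kappa(\xi_{j_0},\xi_{E_1},\dots,\xi_{E_r})^2\prod_{i=1}^ra_{T(E_i)}.$$

The second lemma is where monotonicity enters. It bounds interactions of every order by the gain of the best single split.

**Lemma 6.2.** *There is $R=R(\alpha)\ge1$ such that, with $M=R\sqrt m$, every nonempty $A\subseteq U$ satisfies*
$$\sum_{T\supseteq A}a_T\,M^{-|T\setminus A|}\le\delta R^{|A|}.$$

The third lemma bounds the cumulants without a factor $r!$. This is what preserves the factor $\log m$ in the theorem.

**Lemma 6.3.** *If $r\le D$ and $|\{j_0\}\cup E_1\cup\dots\cup E_r|=v$, then*
$$|\kappa(\xi_{j_0},\xi_{E_1},\dots,\xi_{E_r})|\le2(8K)^rm^{-0.95v}.$$

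### Proof of Theorem 5.1(b)

Consider the tuples in $\Gamma$ that have $r$ edges, cover $v$ columns including $j_0$, and have nonzero cumulant. Let $\Sigma_{r,v}$ be the sum of $\prod_ia_{T(E_i)}$ over these tuples. Note that $r\le D$ and $v\le D+1$.

Put $\zeta=20K/(20K+v)$. Then
$$\zeta^{-D}\le m^{v/20},\qquad(1+\zeta R)^v\le e^{20KR}.\tag{3}$$
Give an edge $E$ the *weight* $\zeta^{|E|}a_{T(E)}$. Since $\sum_i|E_i|\le D$, the sum $\Sigma_{r,v}$ is at most $\zeta^{-D}$ times the total product weight of the tuples.

*Exploring a tuple.* Initially only $j_0$ has been seen. A block counts as seen once one of its columns has been seen. Repeatedly pick an edge that meets a seen block and contains an unseen column, and mark its columns as seen.

This process reaches all $v$ columns. If it stopped earlier, every edge would lie wholly in seen blocks or wholly in unseen blocks, and some edge would be of the second kind. Different blocks are independent, so (P2) would make the cumulant zero.

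Record the positions of the picked edges in order, and the number $w\ge1$ of new columns in each. These numbers sum to $v-1$, so there are at most $(2D)^{v-1}$ possible records.

*Weight of a picked edge.* Such an edge consists of a set $E'$ of seen columns, $w_1$ new columns in seen blocks, and $w_2$ columns in unseen blocks, with $w_1+w_2=w$. The first two parts occupy a nonempty set $A$ of $|E'|+w_1$ blocks.

By Lemma 6.2, the sum of $a_{T(E)}$ over the third part is at most $\delta R^{|A|}(Mm)^{w_2}$. The second part has at most $(vm)^{w_1}$ choices. Summing over $E'$ and using (3), the total weight is at most
$$\delta(1+\zeta R)^v\sum_{w_1+w_2=w}(vmR)^{w_1}(Mm)^{w_2}\le\delta e^{20KR}\big(m(vR+M)\big)^w .$$

*Weight of any other edge.* It is a subset of the $v$ columns found by the exploration. Lemma 6.2 gives $a_T\le\delta R^{|T|}$, so the total weight is at most $\delta(1+\zeta R)^v\le\delta e^{20KR}$.

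For $m\ge m_0$ we have $2D(vR+M)\le m^{3/4}$. Multiplying the bounds gives
$$\Sigma_{r,v}\le m^{v/20}\,m^{1.75(v-1)}\big(\delta e^{20KR}\big)^r .$$
Together with Lemma 6.3, this yields
$$\Gamma\le4\exp\!\big(64K^2e^{20KR}n\delta\big)\,m^{-1.85}\sum_{v\ge1}m^{-0.1(v-1)} .$$
Take $C\ge20R+8$. Since $256K^2\le e^{8K}$, the exponential is at most $m^{1/4}$. Hence $\Gamma\le8m^{-1.6}\le m^{-3/2}$.

By Lemma 6.1,
$$\mathbb E(f-\xi_{j_0})^2\ge\mathbb Ef^2-2\sqrt{\Gamma\,\mathbb Ef^2}+\frac1m\ge\frac1m-\Gamma .$$
Summing over the $m$ columns of a hidden block proves the claim. $\square$

### Proof of Lemma 6.1

The side information $\Omega$ is independent of $(\pi(k))_{k\in U}$. We condition on $\Omega$ until the last step.

Let $X_i$ be row $i$ restricted to the hidden blocks. Given $\pi$, these rows are independent, and $X_i$ has density $x\mapsto\ell_i(x_\pi)$, where $x_\pi=(x_{\pi(k)})_{k\in U}$. By (2), we can generate the rows as follows. Draw independent uniform rows $Z_i$, independently of $\pi$. With probability $1/\Lambda_i$ set $X_i=Z_i$. Otherwise draw $X_i$ afresh from the density proportional to $\ell_i(x_\pi)-1/\Lambda_i$.

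Let $(\psi_u)$ be the product Walsh basis for functions of one row, with $\psi_0=1$. For $u\ne0$, define
$$\theta_{i,u}=\Lambda_i\int\psi_u(x)\,\ell_i(x_\pi)\,dx,$$
which is a function of $\pi$. The construction gives
$$\mathbb E[\Lambda_i\psi_u(X_i)\mid Z,\pi]=\psi_u(Z_i)+\theta_{i,u}.\tag{4}$$

For $\mathbf u=(u_1,\dots,u_n)$, let $Q(\mathbf u)=\{i:u_i\ne0\}$. Expand
$$f=\sum_{\mathbf u}f_{\mathbf u}\prod_{i\in Q(\mathbf u)}\Lambda_i\psi_{u_i}(X_i).$$
Only indices involving at most $D$ entries occur. The conditional law has density bounded above and below, so by $L^2$ approximation we may assume that the sum is finite.

Write $\mathbf u\succeq\mathbf b$ if $u_i=b_i$ for all $i\in Q(\mathbf b)$, and put
$$g_{\mathbf b}=\sum_{\mathbf u\succeq\mathbf b}f_{\mathbf u}\,\mathbb E\prod_{i\in Q(\mathbf u)\setminus Q(\mathbf b)}\theta_{i,u_i},\qquad\kappa_{\mathbf b}=\kappa\big(\xi_{j_0},(\theta_{i,b_i})_{i\in Q(\mathbf b)}\big).$$
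By (4), $\mathbb E[f\mid Z]=\sum_{\mathbf b}g_{\mathbf b}\prod_i\psi_{b_i}(Z_i)$. Jensen's inequality and orthonormality give $\mathbb Ef^2\ge\sum_{\mathbf b}g_{\mathbf b}^2$. On the other hand, (P3) gives
$$\mathbb E[f\xi_{j_0}]=\sum_{\mathbf u}f_{\mathbf u}\,\mathbb E\Big[\xi_{j_0}\prod_{i\in Q(\mathbf u)}\theta_{i,u_i}\Big]=\sum_{\mathbf b}g_{\mathbf b}\kappa_{\mathbf b}.$$
Therefore
$$\mathbb E[f\xi_{j_0}\mid\Omega]^2\le\mathbb E[f^2\mid\Omega]\sum_{\mathbf b}\kappa_{\mathbf b}^2,\tag{5}$$
where $\mathbf b$ involves at most $D$ entries.

Let $E$ be the set of columns on which $\psi_u$ depends. The integral defining $\theta_{i,u}$ vanishes unless all these columns are active. So $\theta_{i,u}=0$ if $E$ is not an edge. If $E$ is an edge, then $\theta_{i,u}=c_{i,u}\xi_E$, where $c_{i,u}$ is $\Lambda_i$ times a Walsh coefficient of $\ell_i$. By Parseval's identity, the sum of $c_{i,u}^2$ over all $u$ with column set $E$ is $\Lambda_i^2\|(\ell_i)_{T(E)}\|_2^2$.

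Pull the constants $c_{i,u}$ out of $\kappa_{\mathbf b}$ by multilinearity, and average over $\Omega$. The pairs $(\Lambda_i,\ell_i)$ are i.i.d., and there are at most $n^r/r!$ sets of $r$ rows. Hence $\mathbb E\sum_{\mathbf b}\kappa_{\mathbf b}^2\le\Gamma$. The lemma follows from (5) and the Cauchy–Schwarz inequality over $\Omega$. $\square$

### Proof of Lemma 6.2

Fix $(x_B,y)$, and write $G=F(x_B,\cdot)$ and $I_j=I_j(x_B)$. Put $\rho=4/\alpha$.

Any monotone function $g$ of one variable satisfies
$$\mathbb E|g-\mathbb Eg|\le2\,\mathbb E|g-g(1/2)|=2\,|\mathbb E[g\chi]| .$$
Let $V\subseteq U$ be nonempty and let $H=\mathbb E[G\mid X_V]$. All sections of $H$ along coordinate $j$ are monotone in the same direction, so $\mathbb E|L_jH|\le2|I_j|$. Telescoping gives $\mathbb E|H-\mathbb EH|\le\sum_{j\in V}\mathbb E|L_jH|$. By regularity,
$$\sup H-\inf H\le2\alpha^{-|V|}\sum_{j\in V}|I_j| .$$

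For $k\in V$, let $d_k=\big|G|_{z_k=1}-G|_{z_k=0}\big|$. The difference inside has constant sign, so $\mathbb E[d_k\mid X_V]\le\sup H-\inf H$. By (2) and monotonicity, $|L_k\ell|\le\Lambda^2d_k$.

If $k\in A\subseteq V$, then $L_A\ell$ is a signed sum of $2^{|A|-1}$ averages of $L_k\ell$ over coordinates in $A\setminus\{k\}$. Hence, at every point,
$$\mathbb E\big[|L_A\ell|\,\big|\,X_V\big]\le\Lambda^2(2/\alpha)^{|V|}\sum_{j\in V}|I_j| .\tag{6}$$

*Case $p\ge s^3$.* Take $A=V=T$ in (6), square, and average over $(x_B,y)$. Since $\mathbb EI_j^2\le\delta$ and $|T|\le2^{|T|}$, we get $a_T\le C_0\rho^{2|T|}\delta$ with $C_0$ universal. The sum in the lemma is then at most
$$C_0\delta\rho^{2|A|}(1+\rho^2/M)^s.$$
Here $s\le\sqrt m$, so the last factor is at most $e$ once $R\ge\rho^2$.

*Cases $B=\emptyset$ or $F$ binary.* Fix $k\in A$. We claim that for all $V\supseteq A$,
$$\mathbb E\big[|L_A\ell|\,\big|\,X_V\big]\le\gamma\rho^{|V\setminus A|},\qquad\text{where }\gamma=\Lambda^2\rho^{|A|}\big(\sqrt\delta+|I_k|\big).\tag{7}$$
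If $B=\emptyset$, then $|I_j|\le\sqrt\delta$ for every $j$, and (7) follows from (6). If $F$ is binary, then $\mathbb E[d_k\mid X_V]\le2^{|V|-1}\mathbb Ed_k=2^{|V|}|I_k|$. The argument for (6) then gives the bound $\Lambda^24^{|V|}|I_k|$, which implies (7).

Let $q$ be the smallest even integer that is at least $\max\{2,\log(1/\delta)\}$. The size conditions give $q\le m^{1/4}$ for $m\ge m_0$. Also, $|L_A\ell|\le2^{|A|}\Lambda\le\gamma e^q$.

Thus Lemma A.2 applies to $h=(L_A\ell)(x_A,\cdot)$ for every $x_A$. Averaging its conclusion over $x_A$ gives
$$\sum_{T\supseteq A}(2q\rho)^{-2|T\setminus A|}\|\ell_T\|_2^2\le e^2\gamma^2 .$$
If $R\ge4\rho^2$, then $(2q\rho)^2\le M$. Multiply by $\Lambda^2$ and average over $(x_B,y)$. The sum in the lemma is at most $C_0\delta\rho^{2|A|}$, with $C_0$ universal.

In all cases it suffices to take $R$ to be a large universal multiple of $\rho^2$. $\square$

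### Proof of Lemma 6.3

A product of indicators involving $t$ distinct columns has expectation $m^{-t}$ or $0$. So for a partition into $b$ parts, the product of moments in (P1) is at most $m^{-\max(v,b)}$.

The number of such partitions, multiplied by $b!$, counts the surjections from $r+1$ objects to $b$ objects. It is therefore at most $b^{r+1}$, and
$$|\kappa|\le\sum_{b\ge1}b^r\,m^{-\max(v,b)} .$$
Maximizing over $b$ and using $r\le K\log m$,
$$b^rm^{-b/20}\le\Big(\frac{20r}{e\log m}\Big)^r\le(8K)^r .$$
Finally, $\sum_bm^{b/20-\max(v,b)}\le2m^{-0.95v}$ for $m\ge m_0$, because the terms decay geometrically on both sides of $b=v$. $\square$

## 7 Conclusion

For regular monotone models, the gain of the best single split determines up to a constant how many samples a low-degree method needs to find a feature. Height helps by conditioning on features already found. Examining several unknown features together improves only the constant.

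The lower bound uses independent features and noise comparable to the range of $F$. It remains open to remove either assumption, and to derive the same bound for all polynomial-time algorithms from a standard hardness conjecture.

## A Appendix

### A.1 Auxiliary Lemmas

**Lemma A.1.** *For even $q\ge2$ and bounded $f$ on $[0,1]^d$,*
$$\|N_{1/q}f\|_q^q\le\sum_{A\subseteq[d]}\mathbb E_{x_A}\big\|(L_Af)(x_A,\cdot)\big\|_2^q .$$

*Proof.* We prove this for functions with values in a real Hilbert space, whose norm we write as $|\cdot|$.

For $d=1$, write $f=a+Z$ with $\mathbb EZ=0$. Expand
$$|a+tZ|^q=\big(|a|^2+2t\langle a,Z\rangle+t^2|Z|^2\big)^{q/2}$$
in powers of $t$. The linear term has mean zero. For $j\ge2$, the coefficient of $t^j$ is at most
$$\binom qj|a|^{q-j}|Z|^j\le\binom qj\big(|a|^{q-2}|Z|^2+|Z|^q\big).$$
Since $\sum_{j\ge2}\binom qjq^{-j}\le e-2<1$,
$$\mathbb E|a+Z/q|^q\le|a|^q+|a|^{q-2}\mathbb E|Z|^2+\mathbb E|Z|^q\le\big(|a|^2+\mathbb E|Z|^2\big)^{q/2}+\mathbb E|Z|^q .$$
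This is the claim for $d=1$.

For $d>1$, let $N'$ be the noise operator with parameter $1/q$ in $x'=(x_2,\dots,x_d)$. The one-dimensional case gives
$$\mathbb E|N_{1/q}f|^q\le\mathbb E_{x'}\big(\mathbb E_{x_1}|N'f|^2\big)^{q/2}+\mathbb E_{x_1}\mathbb E_{x'}|N'L_1f|^q .$$
In the first term, regard $f$ as a function of $x'$ with values in $L^2(dx_1)$. Induction bounds it by the terms with $1\notin A$. In the second, induction for each fixed $x_1$ gives the terms with $1\in A$. $\square$

**Lemma A.2.** *Let $q\ge2$ be even, $\rho\ge1$ and $\tau=1/(2q\rho)$. Call $h$ "$\gamma$-global" if, at every point, $|h|\le\gamma e^q$ and $\mathbb E[|h|\mid X_A]\le\gamma\rho^{|A|}$ for all $A$, including $A=\emptyset$. Every $\gamma$-global $h$ satisfies*
$$\sum_T\tau^{2|T|}\|h_T\|_2^2\le e^2\gamma^2 .$$

*Proof.* Let $\beta\le e^q$ be the supremum of $\|N_\tau h\|_2/\gamma$ over all dimensions, all $\gamma>0$ and all $\gamma$-global $h$. We show that $\beta\le e$.

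Fix such an $h$. Put $\nu=q\tau^2=\tau/(2\rho)$ and $f=N_\nu h$. Expanding $L_A$ into $2^{|A|}$ averages shows that $(L_Ah)(x_A,\cdot)$ is $(2\rho)^{|A|}\gamma$-global. Since $\nu\le\tau$,
$$\|(L_Af)(x_A,\cdot)\|_2=\nu^{|A|}\big\|N_\nu[(L_Ah)(x_A,\cdot)]\big\|_2\le(2\rho\nu)^{|A|}\beta\gamma\le\beta\gamma .$$
Moreover,
$$\sum_A\|L_Af\|_2^2=\sum_T(2\nu^2)^{|T|}\|h_T\|_2^2\le\|N_\tau h\|_2^2\le\beta^2\gamma^2 .$$
These two bounds and Lemma A.1 give $\|N_{1/q}f\|_q\le\beta\gamma$. By Hölder's inequality,
$$\|N_\tau h\|_2^2=\langle h,N_{1/q}f\rangle\le\|h\|_1^{1-1/q}\|h\|_\infty^{1/q}\,\beta\gamma\le e\beta\gamma^2 .$$
Taking the supremum gives $\beta^2\le e\beta$. $\square$

### A.2 Proofs of Theorems 5.1(a) and 5.3(a)

Write $\Delta=\Delta(B)$ and condition on $\pi$. Each summand in (1) has mean $\Delta\xi_j$. It is bounded in absolute value by $(1+|W_i|)\,|I_k(X_{i,B})|$, and $|I_k|\le1$. So its $l$-th absolute moment is at most $\Delta\,l!\,C^l$ for $l\ge2$.

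Put $e_j=\widehat\xi_j-\xi_j$. Bernstein's inequality gives, for $t\ge1$,
$$\Pr(|e_j|\ge1/2)\le2e^{-cn\Delta},\qquad\|e_j\|_t\le C\Big(\sqrt{\frac t{n\Delta}}+\frac t{n\Delta}\Big).\tag{8}$$

For Theorem 5.3(a), the order in which the blocks are visited depends only on $F$. Compute all the scores using the true earlier locations. There are at most $p$ scores, so by (8) they all have error below $1/2$ with probability at least $1-1/p$. On this event, every round selects the correct column, by induction.

For Theorem 5.1(a), let $t=\lceil\log m\rceil$ and
$$P(u)=\sum_{l=t}^{2t-1}\binom{2t-1}lu^l(1-u)^{2t-1-l}.$$
Then $P(u)+P(1-u)=1$ and $|P(u)|\le(4|u|+4u^2)^t$. The estimator $f_j=P(\widehat\xi_j)$ has degree at most $2t-1\le3\log m$, and
$$|f_j-\xi_j|\le(4|e_j|+4e_j^2)^t.$$
If $n\Delta\ge C\log m$ with $C$ large, then (8) gives $\|e_j\|_{4t}\le1/40$. Hence $\mathbb E(f_j-\xi_j)^2\le0.11^{2t}\le m^{-2}$. Sum over the block. $\square$

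### A.3 Proof of Theorem 5.2

Put $F_i=Y_i-W_i$. Let $\mu_j=I_k$ if $j=\pi(k)$, and $\mu_j=0$ if $j\notin S$. The signs $\sigma_{ij}$ and $\chi(\mathbf X_{ij})$ differ for exactly $\frac12|\sum_i\chi(\mathbf X_{ij})|$ indices $i$. Therefore
$$\Big|\sum_i\sigma_{ij}Y_i-n\mu_j\Big|\le\Big|\sum_i\sigma_{ij}W_i\Big|+\Big|\sum_i\chi(\mathbf X_{ij})F_i-n\mu_j\Big|+\Big|\sum_i\chi(\mathbf X_{ij})\Big| .$$
The first sum on the right is $\mathcal N(0,n)$, and Hoeffding's inequality applies to the other two. With probability at least $1-1/p$, the right side is at most $C'\sqrt{n\log p}$ for all $j$. Every feature with $|\mu_j|>2C'\sqrt{(\log p)/n}$ then outranks all inactive features. $\square$

### A.4 Proof of Theorem 5.3(b)

Fix $\pi$, a set $B\subsetneq[s]$ and a column $j\notin\pi(B)$. Condition on the cells generated by $\pi(B)$. Then $\sqrt{\mathrm{gain}_j}$ is the norm of the vector
$$\Big(|c|^{-1/2}\sum_{i\in c}\chi(\mathbf X_{ij})Y_i\Big)_c .$$
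This vector has at most $2^s$ independent coordinates. After centering, each has sub-Gaussian norm $O(1)$. So with probability at least $1-2^{-s}p^{-3}$, it lies within $C'\sqrt{2^s+\log p}$ of its mean.

The mean is zero if $j\notin S$. If $j=\pi(k)$, its squared norm is $\sum_iI_k(X_{i,B})^2$. For $k$ attaining $\Delta(B)$, Chernoff's bound makes this at least $n\Delta^*/2$, except with probability $e^{-n\Delta^*/8}$.

Take a union bound over $B$ and $j$. For $C$ large, some active feature beats all inactive features at every $B\subsetneq[s]$. Hence each round adds an active feature. $\square$

### A.5 Proof of Corollary 5.4

By transitivity, $I_k^2=\mathcal W(F)/s$ for every $k$. So (b) follows from Theorem 5.2.

For a monotone Boolean function, $|I_k|=\sum_{T\ni k}\|F_T\|_2^2$. Hence $\sum_k|I_k|\ge\operatorname{Var}F$ and $\mathcal W(F)\ge1/(4s)$. In (c), $n$ is therefore polynomial in $p$, while $m\ge p^{\eta/(1+\eta)}/2$. Theorem 5.1(b) applies with $B=\emptyset$ and with $K$ enlarged by a factor depending on $\eta$. Summing over the blocks gives (c).

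For sufficiency in (a), write $F_\pi$ for the regression function under the placement $\pi$. Let $\widehat\pi$ minimize the squared error over the at most $p^s$ placements. For each placement $\pi'$, the excess loss $(F_\pi-F_{\pi'})^2+2W(F_\pi-F_{\pi'})$ is sub-Gaussian with norm $O(1)$. A union bound gives
$$\|F_\pi-F_{\widehat\pi}\|_2^2\le C\sqrt{s(\log p)/n}$$
with probability at least $2/3$.

Let $A$ be the set of $k$ for which $\pi(k)$ is not in the image of $\widehat\pi$. The function $F_{\widehat\pi}$ does not depend on those columns, so
$$\|F_\pi-F_{\widehat\pi}\|_2^2\ge\sum_{T\cap A\ne\emptyset}\|F_T\|_2^2\ge\sum_{k\in A}\sum_{T\ni k}\frac{\|F_T\|_2^2}{|T|}=\frac{|A|}s\operatorname{Var}F .$$
The last equality uses transitivity. Thus $n\ge Cs\log p$ gives $|A|\le s/100$.

For necessity, note that $\mathbf X$ is independent of $\pi$ and $|F|\le1$. So the data carry at most $n/2$ nats of information about $\pi$. Under the block prior, a fixed set of size $s$ contains $99\%$ of $S$ with probability at most $2^sm^{-0.99s}$. Fano's inequality bounds the success probability by
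$$\frac{n/2+\log2}{0.99\,s\log m-s\log2}.$$
This is below $2/3$ unless $n\ge cs\log p$. $\square$
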